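\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\tr}{tr}
\newcommand{\A}{\mathcal{A}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\uu}{\mathbf{u}}
\newcommand{\vv}{\mathbf{v}}
\newcommand{\reg}{\mathcal{R}}
\newcommand{\skal}[1]{\langle #1 \rangle}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\title{A Short Uniqueness Proof for a Non-Convex Fixed-Rank Relaxation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Olsson, Carlsson and Bylow studied a non-convex relaxation for recovering a
matrix of rank $r$ from linear measurements. They proved that, under a
restricted isometry property, a singular value gap at one stationary point of
rank $r$ excludes all other stationary points of rank at most $r$.

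We give a short proof of this theorem, with the same constant, from the
singular value decomposition and the Cauchy--Schwarz inequality. It needs no
formula for the subdifferential, no result on convex envelopes and no reduction
from matrices to vectors. When the measurement operator has norm at most one, a
few more lines exclude other stationary points of every rank.
\end{abstract}

\section{Introduction}
Many estimation problems, such as structure from motion \cite{TK}, ask for a
matrix of known rank that explains a set of linear measurements. With a least
squares data term the task is
\begin{equation}
\min_{\rank(X)\le r}\|\A X-\bb\|^2,
\label{eq:problem}
\end{equation}
where $\A:\mathbb{R}^{m\times n}\to\mathbb{R}^p$ is linear. If $\A$ is the
identity, the Eckart--Young theorem \cite{EY} says that a truncated singular
value decomposition (SVD) solves \eqref{eq:problem}. For other operators one
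commonly assumes the restricted isometry property (RIP) \cite{RFP}, that is,
\begin{equation}
(1-\delta_q)\|X\|_F^2\le\|\A X\|^2\le(1+\delta_q)\|X\|_F^2
\qquad\text{whenever }\rank(X)\le q,
\label{eq:RIP}
\end{equation}
with a small $\delta_q\ge0$. The nuclear norm is then a provably good
substitute for the rank, but it shrinks the large singular values along with
the small ones. To avoid this, Olsson, Carlsson and Bylow \cite{OCB} minimize
\begin{equation}
F(X)=\reg_r(X)+\|\A X-\bb\|^2,
\qquad
\reg_r(X)=\max_S\Big(\sum_{i>r}s_i^2-\|X-S\|_F^2\Big),
\label{eq:F}
\end{equation}
where $s_i$ are the singular values of $S$. The regularizer comes from
\cite{LO,ACO}. Since $F$ need not be convex, it is useful to have a test that
tells whether a computed stationary point has competitors. The main theorem of
\cite{OCB} is such a test, and our purpose is to simplify its proof.

\subsection{Main Results and Contributions}
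Let $X_s$ be a stationary point of rank $r$, and let $z_i$ be the singular
values of $Z=(I-\A^*\A)X_s+\A^*\bb$. Theorem~2.4 of \cite{OCB} states that if
$z_{r+1}<(1-2\delta_{2r})z_r$, then every other stationary point has rank
greater than $r$. We prove this as Theorem~\ref{thm:main}. The idea is that
each low rank stationary point is a nearest low rank matrix to its own $Z$.
For two such points this gives two inequalities between distances, and the gap
adds a margin to one of them. Their sum contradicts the RIP.

The original proof starts by computing the subdifferential of
$\reg_r+\|\cdot\|_F^2$, using von Neumann's trace theorem, Danskin's theorem
and a formula from \cite{LO}. It then proves a growth estimate for vectors and
transfers it to matrices with a lemma adapted from \cite{OCAL}, which rests on
the extreme points of the doubly substochastic matrices. A limit argument
covers pairs of matrices with the same singular values. Carlsson, Gerosa and
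Olsson \cite{CGO} extend this transfer to general spectral penalties and work
with the lower bound in \eqref{eq:RIP} alone. From these proofs we keep only
the final use of the RIP, in the form of \cite[Proposition~3.1]{CGO}.

The shortest route that we can assemble from the literature goes through
projected gradient descent. The convex envelope results of \cite{LO,ACO} show
that low rank stationary points of $F$ are fixed points of that method for
$\frac12\|\A X-\bb\|^2$ with unit step. The equality case of the Eckart--Young
theorem describes these fixed points. A lemma of Ha, Liu and Barber
\cite[Lemma~3]{HLB} then gives $z_{r+1}/z_r+1\ge2(1-\delta_{2r})$ if there are
two of them, and the theorem follows. The geometric fact behind this is the
curvature bound for the rank constraint due to Barber and Ha \cite{BH}. These
two papers are the closest earlier work, and our Lemma~\ref{lem:growth} is a
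form of that bound. We do not claim the inequality as new.

Our contribution is to prove the inequality directly, in about the space needed
for the Eckart--Young theorem itself, and to let it replace every other
ingredient. It contains the Eckart--Young theorem, shows that $\reg_r$ vanishes
on low rank matrices, identifies $X_s$ and supplies the margin. At the
competing point we use a single subgradient inequality, so its singular values
and possible rank deficiency never enter. The counting step \eqref{eq:count}
below is familiar from proofs of Ky Fan's maximum principle \cite{Fan} and of
the curvature lemma of Vu and Lei \cite{VL}.

\subsection{Notation}
We write $\skal{X,Y}=\tr(X^TY)$ and $\|X\|_F^2=\skal{X,X}$. Vectors are in
boldface, $\A^*$ is the adjoint of $\A$, and $1\le r\le N=\min(m,n)$. For each
$Z\in\mathbb{R}^{m\times n}$ we fix an SVD and denote its truncation by $Z_r$:
\[
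Z=\sum_{i=1}^N z_i\uu_i\vv_i^T,\qquad Z_r=\sum_{i=1}^r z_i\uu_i\vv_i^T .
\]
Here the $\uu_i$ are orthonormal, as are the $\vv_i$, and
$z_1\ge\dots\ge z_N\ge z_{N+1}:=0$. For a convex function $G$, the relation
$2Z\in\partial G(X)$ means that
\begin{equation}
G(Y)\ge G(X)+2\skal{Z,Y-X}\qquad\text{for all }Y.
\label{eq:subgrad}
\end{equation}

\section{Optimality Conditions}
Expanding the square in \eqref{eq:F} gives
\begin{equation}
G(X):=\reg_r(X)+\|X\|_F^2=\max_S\big(2\skal{S,X}-\|S_r\|_F^2\big),
\label{eq:G}
\end{equation}
which is convex, being a maximum of affine functions. The difference
$F(X)-G(X)=\|\A X-\bb\|^2-\|X\|_F^2$ is smooth. Taking its gradient shows that
stationarity, $0\in\partial F(X)$, amounts to
\begin{equation}
2Z\in\partial G(X),\qquad\text{where }Z=(I-\A^*\A)X+\A^*\bb .
\label{eq:stat}
\end{equation}
This is also how stationarity is expressed in the theorem of \cite{OCB}.

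\subsection{A Growth Estimate for the Truncated SVD}
We begin by estimating how fast the distance to $Z$ grows when a low rank
matrix moves away from $Z_r$.

\begin{lemma}\label{lem:growth}
Let $0\le c\le1$ and $z_{r+1}\le cz_r$. Then every $Y$ with $\rank(Y)\le r$
satisfies
\begin{equation}
\|Y-Z\|_F^2-\|Z_r-Z\|_F^2\ \ge\ (1-c)\|Y-Z_r\|_F^2 .
\label{eq:growth}
\end{equation}
\end{lemma}

\begin{proof}
Put $V=Y-Z_r$ and $W=Z-Z_r$. Since $Y-Z=V-W$, the claim is that
$2\skal{W,V}\le c\|V\|_F^2$. Let $P$ be the orthogonal projection onto the
column space of $Y$ and let $Q=I-P$, so that $QV=-QZ_r$. From
$\sum_i\|P\uu_i\|^2\le\tr P\le r$ we get
\begin{equation}
\sum_{i>r}\|P\uu_i\|^2\le\sum_{i\le r}\big(1-\|P\uu_i\|^2\big)
=\sum_{i\le r}\|Q\uu_i\|^2 ,
\label{eq:count}
\end{equation}
and therefore
\[
\|PW\|_F^2=\sum_{i>r}z_i^2\|P\uu_i\|^2
\le c^2z_r^2\sum_{i\le r}\|Q\uu_i\|^2
\le c^2\|QZ_r\|_F^2=c^2\|QV\|_F^2 .
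\]
Moreover $\skal{W,QV}=-\tr(QZ_rW^T)=0$, because $Z_rW^T=0$. Hence
\[
2\skal{W,V}=2\skal{PW,PV}\le2c\,\|QV\|_F\|PV\|_F
\le c\big(\|QV\|_F^2+\|PV\|_F^2\big)=c\|V\|_F^2 .\qedhere
\]
\end{proof}

\paragraph{Remark.}
The value $c=1$ is allowed for every $Z$ and gives the Eckart--Young theorem.
A reader who takes that theorem for granted can shorten the proof to one line:
for $c>0$ the matrix $Z_r$ is also a truncated SVD of $Z_r+W/c$, so
$\|W/c\|_F^2\le\|V-W/c\|_F^2$, which is the claim. (If $c=0$ then $W=0$.) Such
rescaling is standard for sets of positive reach \cite{Fed}, and for the rank
constraint we credit it to \cite{BH}.

\subsection{Subgradients of $G$ at Low Rank Matrices}
We need just one property of the subgradients. It can be read off from the
formula for $\partial G$ in \cite{OCB}, but it also follows directly from the
definition.

\begin{lemma}\label{lem:nearest}
Let $X$ and $Y$ have rank at most $r$. Then $G(Y)=\|Y\|_F^2$, and if
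$2Z\in\partial G(X)$ then $\|X-Z\|_F\le\|Y-Z\|_F$.
\end{lemma}

\begin{proof}
For every $S$, Lemma~\ref{lem:growth} with $c=1$ gives
$\sum_{i>r}s_i^2=\|S_r-S\|_F^2\le\|Y-S\|_F^2$, with equality when $S=Y$. Thus
$\reg_r(Y)=0$ and $G(Y)=\|Y\|_F^2$. The same holds for $X$, so
\eqref{eq:subgrad} reads $\|Y\|_F^2-2\skal{Z,Y}\ge\|X\|_F^2-2\skal{Z,X}$. Now
add $\|Z\|_F^2$ to both sides.
\end{proof}

\subsection{Uniqueness of Low Rank Stationary Points}
The theorem now follows by adding the inequalities of the two lemmas.

\begin{theorem}[{\cite[Theorem 2.4]{OCB}}]\label{thm:main}
Let $\A$ satisfy the lower bound in \eqref{eq:RIP} for $q=2r$. Let $X_s$ be a
stationary point of $F$ with $\rank(X_s)\le r$, and suppose that the singular
values of $Z=(I-\A^*\A)X_s+\A^*\bb$ satisfy
\[
z_{r+1}<(1-2\delta_{2r})z_r .
\]
Then every other stationary point of $F$ has rank greater than $r$.
\end{theorem}

\begin{proof}
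The hypothesis forces $z_r>0$, and $c=z_{r+1}/z_r$ satisfies
$1-c>2\delta_{2r}\ge0$. By Lemma~\ref{lem:nearest} we have
$\|X_s-Z\|_F\le\|Z_r-Z\|_F$, so \eqref{eq:growth} with $Y=X_s$ shows that
$X_s=Z_r$.

Let $X'_s$ be a stationary point of rank at most $r$, let $Z'$ be its matrix in
\eqref{eq:stat}, and put $V=X'_s-X_s$. Lemmas~\ref{lem:growth}
and~\ref{lem:nearest} give, respectively,
\begin{align*}
\|X'_s-Z\|_F^2-\|X_s-Z\|_F^2&\ge(1-c)\|V\|_F^2,\\
\|X_s-Z'\|_F^2-\|X'_s-Z'\|_F^2&\ge0 .
\end{align*}
The left hand sides add up to $2\skal{Z'-Z,V}$. Since $Z'-Z=(I-\A^*\A)V$ and
$\rank(V)\le2r$,
\[
(1-c)\|V\|_F^2\le2\skal{Z'-Z,V}=2\big(\|V\|_F^2-\|\A V\|^2\big)
\le2\delta_{2r}\|V\|_F^2 .
\]
As $1-c>2\delta_{2r}$, we conclude that $V=0$.
\end{proof}

\subsection{Stationary Points of Higher Rank}
The proof of the theorem is complete, and this subsection is a supplement. For
operators with $\|\A\|\le1$, a remark in \cite{OCB} combines the theorem with a
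result of \cite{Car} to exclude other local minimizers, and the introduction of
\cite{OCB} argues informally that stationary points of higher rank are excluded
as well. Related results on global optimality are given in \cite{CGO}. For such
operators the two lemmas above yield all of these conclusions.

\begin{corollary}\label{cor:allranks}
In the setting of Theorem~\ref{thm:main}, suppose also that
$\|\A V\|\le\|V\|_F$ for all $V$. Then $X_s$ is the only stationary point of
$F$, and it is the unique global minimizer.
\end{corollary}

\begin{proof}
Keep $c$ as above and recall that $X_s=Z_r$. Put $\epsilon=1-c-2\delta_{2r}>0$
and $h(V)=\|V\|_F^2-\|\A V\|^2$. The quadratic form $h$ is non-negative, so
\[
\phi(Y)=G(X_s)+2\skal{Z,V}+2h(V)+\epsilon\|V\|_F^2,\qquad V=Y-X_s,
\]
is convex. If $\rank(Y)\le r$, then \eqref{eq:RIP} and \eqref{eq:growth} give
\[
2h(V)+\epsilon\|V\|_F^2\le(1-c)\|V\|_F^2
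\le\|Y\|_F^2-\|X_s\|_F^2-2\skal{Z,V},
\]
and since $G(X_s)=\|X_s\|_F^2$ it follows that $\phi(Y)\le\|Y\|_F^2$.

Let $\ell(Y)=2\skal{S,Y}-a$ be any tangent plane of $\phi$. Then
$\ell(S_r)\le\phi(S_r)\le\|S_r\|_F^2$, which means that $a\ge\|S_r\|_F^2$, and
so $\ell\le G$ by \eqref{eq:G}. Therefore $\phi\le G$ at matrices of every rank.

If $Y$ is stationary, with matrix $Z'=Z+(I-\A^*\A)V$ in \eqref{eq:stat}, the
subgradient inequality at $Y$ gives
\[
\phi(Y)\le G(Y)\le G(X_s)+2\skal{Z',V}=\phi(Y)-\epsilon\|V\|_F^2,
\]
so $Y=X_s$. Finally, for arbitrary $Y$,
\[
F(Y)-F(X_s)=G(Y)-G(X_s)-2\skal{Z,V}-h(V)\ge h(V)+\epsilon\|V\|_F^2,
\]
which is positive unless $Y=X_s$.
\end{proof}

\section{Conclusions}
The uniqueness theorem of \cite{OCB} depends on one property of the
regularizer, namely that it vanishes on matrices of rank at most $r$. This
property turns the subgradient inequality into a comparison of distances, and
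the singular value gap supplies the margin that is weighed against the RIP.
Both facts come from the elementary inequality \eqref{eq:growth}.

{\small
\begin{thebibliography}{99}

\bibitem{ACO} F.~Andersson, M.~Carlsson, and C.~Olsson.
Convex envelopes for fixed rank approximation.
\emph{Optimization Letters}, 2017. arXiv:1608.07731.

\bibitem{BH} R.~F. Barber and W.~Ha.
Gradient descent with non-convex constraints: local concavity determines
convergence. \emph{Information and Inference}, 7(4), 2018. arXiv:1703.07755.

\bibitem{Car} M.~Carlsson.
On convexification/optimization of functionals including an $\ell^2$-misfit
term. arXiv:1609.09378, 2016.

\bibitem{CGO} M.~Carlsson, D.~Gerosa, and C.~Olsson.
An unbiased approach to low rank recovery. arXiv:1909.13363, 2019.

\bibitem{EY} C.~Eckart and G.~Young.
The approximation of one matrix by another of lower rank.
\emph{Psychometrika}, 1(3):211--218, 1936.

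\bibitem{Fan} K.~Fan.
On a theorem of Weyl concerning eigenvalues of linear transformations I.
\emph{Proc. Nat. Acad. Sci. USA}, 35:652--655, 1949.

\bibitem{Fed} H.~Federer.
Curvature measures. \emph{Trans. Amer. Math. Soc.}, 93:418--491, 1959.

\bibitem{HLB} W.~Ha, H.~Liu, and R.~F. Barber.
An equivalence between critical points for rank constraints versus low-rank
factorizations. \emph{SIAM J. Optim.}, 30(4), 2020. The lemma number refers to
the December 2018 version of arXiv:1812.00404.

\bibitem{LO} V.~Larsson and C.~Olsson.
Convex low rank approximation.
\emph{Int. J. Comput. Vision}, 120(2):194--214, 2016.

\bibitem{OCAL} C.~Olsson, M.~Carlsson, F.~Andersson, and V.~Larsson.
Non-convex rank/sparsity regularization and local minima.
arXiv:1703.07171, 2017.

\bibitem{OCB} C.~Olsson, M.~Carlsson, and E.~Bylow.
A non-convex relaxation for fixed-rank approximation.
In \emph{ICCV Workshops}, pages 1809--1817, 2017. Numbering refers to
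arXiv:1706.05855.

\bibitem{RFP} B.~Recht, M.~Fazel, and P.~A. Parrilo.
Guaranteed minimum-rank solutions of linear matrix equations via nuclear norm
minimization. \emph{SIAM Review}, 52(3):471--501, 2010.

\bibitem{TK} C.~Tomasi and T.~Kanade.
Shape and motion from image streams under orthography: a factorization method.
\emph{Int. J. Comput. Vision}, 9(2):137--154, 1992.

\bibitem{VL} V.~Q. Vu and J.~Lei.
Minimax sparse principal subspace estimation in high dimensions.
\emph{Ann. Statist.}, 41(6):2905--2947, 2013.

\end{thebibliography}
}

\end{document}
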